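\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xe}{\mathcal{X}_\epsilon}
\newcommand{\dv}{\operatorname{div}}

\title{\LARGE \bf Sensor-Based Feedback Control of Well-Separated Robot Teams in Unknown Environments with Bounded Detours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smaili and Berkane proved that a static sensor-based feedback steers one robot safely to its destination from almost every initial position when the unknown obstacles are smooth and sufficiently curved. With a different feedback, we prove safety and almost global asymptotic stability for any number $N$ of identical ball-shaped robots in $\R^n$, $n\ge2$. The feedback is smooth and uses no memory, communication or labels. Each robot knows its own position and destination in a common frame, and senses exactly the obstacles and robots within a fixed range. We assume that the initial positions, and likewise the destinations, are separated from each other and from the obstacles by a constant multiple of the robot radius. We also assume that progress to a destination is always possible along a path of bounded length with that clearance, and that the destinations are in general position at a known resolution. The gains depend on this resolution, and hence on $N$. The clearance, the separation and the sensing range do not, so the team may occupy a fixed fraction of a bounded workspace.
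\end{abstract}

\section{Introduction}
\subsection{Motivation and Prior Works}
A reactive controller computes the velocity of a robot from its current measurements. Safety can be enforced by projecting a nominal velocity onto a safety velocity cone \cite{berkane}, but convergence is harder to obtain. Obstacles rule out global stabilization by continuous static feedback, so the usual aim is almost global asymptotic stability (AGAS) \cite{KR}. Smaili and Berkane \cite[Theorem 3]{SB24} proved AGAS for a Lipschitz version of the projection, under the curvature condition of Arslan and Koditschek \cite{AK}. They later required that condition in only one tangent direction \cite{SB25}. Hybrid feedback handles arbitrary convex obstacles in $\R^n$ \cite{SPTn} and non-convex obstacles in the plane \cite{SPT2}, and injected noise handles connected domains \cite{noise}.

These results concern one robot. In a team, every robot is a moving obstacle for the others, and safety filters can produce deadlocks \cite{GLS}. Centralized solutions exist for discs in a disc with restricted destinations \cite{KBK}, and for balls in unbounded free space \cite{AGK}. Decentralized approaches include navigation functions that use the positions of the whole team \cite{DLKZ}, prioritized schemes in sphere worlds \cite{VD}, density functions \cite{DK,NMV}, and event-based controllers with internal decision states \cite{SSL}. We know of no earlier continuous, memoryless, finite-range feedback that is proved to converge among unknown obstacles with a clearance independent of the size of the team. In this regime the robots can fill a passage, and they have no room to spread out.

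\subsection{Contributions of the Paper}
We extend the safety and AGAS guarantees of \cite{SB24} as follows.
\begin{enumerate}
\item They hold for any number of robots, on an invariant set that contains all well-separated configurations (Theorems \ref{th:safe} and \ref{th:main}). The destinations must be well separated, accessible by bounded detours, and in general position. The required separation, clearance and sensing range are independent of $N$.
\item All robots run the same smooth static law. None of them knows the destination, velocity or identity of another.
\item The detour condition needs neither smoothness nor convexity. For compact boundaries, it follows at small scales from the curvature conditions of \cite{SB24,SB25}. It also holds for separated convex obstacles of bounded diameter, however flat (Theorem \ref{th:worlds}).
\end{enumerate}
The extension has a cost. Our law needs a common frame and a local map, whereas \cite{SB24} uses only the nearest obstacle point. It gives up part of the safety margin, and the distance to a destination need not decrease monotonically. Its gains and its number of terms are very large, and we make no claim of efficiency or of robustness to noise.

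Several ingredients are known. The convergence argument is Rantzer's density criterion \cite{rantzer}, which was applied to teams in \cite{DK,NMV}. We also use priorities \cite{ELP}, the reduction of disc motion to a grid \cite{demaine}, discretized configuration spaces \cite{AG}, potential games \cite{MS}, vector fields superposed from curves \cite{smirnov}, and the idea that robots can signal through their positions \cite{chat}. What we add is a local energy that a single robot can always lower, even in a crowd, and its conversion into a safe decentralized vector field.

\subsection{Organization of the Paper}
Section \ref{sec:problem} states the problem and the assumptions. Section \ref{sec:controller} constructs the controller and proves safety and stability. Section \ref{sec:worlds} verifies the detour condition for curved and for convex obstacles. Section \ref{sec:conclusion} concludes.

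\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The Euclidean distance from $y$ to a set $\mathcal A$ is $\mathbf d_{\mathcal A}(y)$, and the complement of $\mathcal A$ is $\complement\mathcal A$. For $x=(x_1,\dots,x_N)\in\R^{nN}$, the $k$-th coordinate of $x_i$ is $x_{ik}$. Smooth means $\mathcal C^\infty$, and periodic means of period one. Distances in $\Z^n$ are taken in the maximum norm unless $\|\cdot\|$ is written. A \emph{unit step} changes one coordinate by $\pm1$.

\section{Problem Formulation}\label{sec:problem}
Let $n\ge2$, and let the free space be a closed set $\mathcal X\subset\R^n$, bounded or not. As in \cite{SB24}, the practical free space is
\begin{equation}
\Xe:=\{y\in\R^n:\mathbf d_{\complement\mathcal X}(y)\ge\epsilon\}.
\end{equation}
There are $N\ge1$ ball-shaped robots of radius $R$, with centers $x_i$, destinations $g_i$ and dynamics $\dot x_i=u_i$. We fix a length $\ell>0$, put $\delta:=36\sqrt n\,\ell$, and require
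\begin{equation}\label{eq:margin}
\epsilon\ge R+\delta/2,\qquad \ell>2R\ \text{ if }N\ge2.
\end{equation}
The set of \emph{well-separated} configurations is
\begin{equation}
\mathcal S:=\{x\in\Xe^N:\|x_i-x_j\|\ge\delta\text{ for all }i\ne j\}.
\end{equation}
A maximal $\delta$-separated subset of $\Xe$ shows that $\mathcal S$ is nonempty whenever $N$ is at most the volume of $\Xe$ divided by that of a ball of radius $\delta$.

We call $w\in\Xe$ \emph{$(L,\delta)$-accessible} if every $y\in\Xe$ is joined, by a path in $\Xe$ of length at most $L$, to a point $y'$ with
\begin{equation}
y'=w\quad\text{or}\quad\|y'-w\|\le\|y-w\|-\delta.
\end{equation}

\begin{assumption}[Bounded detours]\label{as:detour}
The configuration $g=(g_1,\dots,g_N)$ belongs to $\mathcal S$, and each $g_i$ is $(L,\delta)$-accessible for a known $L>0$.
\end{assumption}

\begin{assumption}[General position]\label{as:generic}
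For a known $\eta\in(0,1/2)$, all $k$ and all $i\ne j$,
\begin{equation}
\mathbf d_{\Z}\Big(\frac{g_{ik}}{\ell}-\frac12\Big)\ge\eta,\qquad
\mathbf d_{\Z}\Big(\frac{g_{i1}-g_{j1}}{\ell}\Big)\ge\eta.
\end{equation}
If $N=1$, only the first inequality is required.
\end{assumption}

Any distinct destinations satisfy Assumption \ref{as:generic} in almost every orthonormal frame once $\eta$ is small enough. Thus $\eta$ is a tuning parameter. The assumption implies $N\le1/\eta$.

The sensing range is
\begin{equation}
R_s:=14\,n^{3/2}(L+20\ell).
\end{equation}
Let $\mathcal B_i$ be the closed ball of radius $R_s$ about $x_i$. We seek a single law $\kappa$, depending only on $(n,\ell,L,\eta)$, such that
\begin{equation}\label{eq:info}
u_i=\kappa\big(x_i,\ g_i,\ \{x_j:j\ne i\}\cap\mathcal B_i,\ \Xe\cap\mathcal B_i\big)
\end{equation}
avoids all collisions from every point of $\mathcal S$ and leads to $g$ from almost every point of $\mathcal S$. The last argument of $\kappa$ is determined by the obstacles within distance $R_s+\epsilon$. Measurements are exact, and occlusion is not modeled.

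\section{Lattice-Based Smooth Controller}\label{sec:controller}
Each robot is attracted to its own lattice $g_i+\ell\Z^n$. The offset of this lattice is visible to the neighbors and serves as a priority. We first describe moves on the lattice, and then turn them into a vector field. Assumptions \ref{as:detour} and \ref{as:generic} hold throughout this section.

\subsection{Admissible Configurations and Energy}
Points of $\Z^n$ are called \emph{sites}. The \emph{block} with index $c\in\Z^n$ consists of the sites $p$ with $|p-9c|\le4$, and its \emph{core} of those with $|p-9c|\le3$. We identify a block with its index, and write $c(p)$ for the block of $p$. Let $\hat p$ be obtained by clamping the coordinates of $p$ to the core of $c(p)$. The \emph{footprint} of $p$ is the box of sites with opposite corners $p$ and $\hat p$.

For $y\in\R^n$, let $C(y):=\{c\in\Z^n:|9\ell c-y|\le9\ell\}$. A block is \emph{free} if it belongs to $C(y)$ for some $y\in\Xe$. A \emph{chain} of length $q$ is a sequence $c^0,\dots,c^q$ of free blocks related by unit steps. Put
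\begin{equation}
D:=2n\big(\lceil L/(9\ell)\rceil+1\big).
\end{equation}

Consider an assignment of sites to some or all of the robots. A block holding two robots is \emph{shared}. Let $\nu(c)\in[0,\infty]$ be the least length of a chain from $c$ to an empty block. The assignment is \emph{admissible} if the following rules hold.
\begin{enumerate}
\item[(R1)] Every occupied block is free and holds at most two robots.
\item[(R2)] Footprints of different robots are at distance at least $2$.
\item[(R3)] Every shared block $c$ has $\nu(c)\le D$, and distinct shared blocks satisfy $|c-c'|>\nu(c)+\nu(c')$.
\end{enumerate}
Rule (R3) reserves an empty block for each shared block.

\begin{lemma}\label{lem:local}
Removing robots preserves admissibility. Every inadmissible assignment restricts to an inadmissible one whose sites have diameter at most $36D+8$.
\end{lemma}
\begin{proof}
Removing robots from an admissible assignment creates no shared block and cannot increase $\nu$. This proves the first claim. A violation of (R1) or (R2) involves robots at mutual distance at most $8$. If $\nu(c)>D$, keep the robots in the blocks within $D$ of $c$. If $|c-c'|\le\nu(c)+\nu(c')$ with both terms at most $D$, keep those in the blocks within $D$ of $c$ or $c'$. The violation persists, and the retained blocks have diameter at most $4D$.
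\end{proof}

\begin{lemma}\label{lem:pass}
Suppose that (R2) holds, that robot $i$ is in the first block of a chain, and that each block of the chain holds at most one other robot. Then robot $i$ can traverse these blocks in order by unit steps, preserving (R2), while the others stay fixed.
\end{lemma}
\begin{proof}
The robot first moves from its site $p$ to $\hat p$, which only shrinks its footprint. At a core site, (R2) holds with respect to all robots of other blocks. With respect to a robot at $p'$ in the same block, it holds exactly on the core slices $\{p:p_k=\alpha\}$ with $|\alpha-\hat p'_k|\ge2$. Each slice is connected, there is one for every $k$, and slices with different $k$ intersect. Since $n\ge2$, the allowed core sites are connected by unit steps.

To cross to the next block in direction $k$, choose $l\ne k$. The $l$-th coordinates of a footprint come within distance one of at most three of the seven core values. The two blocks hold at most two other robots, so some value remains. Cross from core to core along a segment in direction $k$ that has this $l$-th coordinate. The moving footprint stays on the segment, which is at distance at least $2$ from those two footprints and from all other blocks.
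\end{proof}

We now choose coordinates in which the destinations are close to sites. Fix a smooth odd function $h$ with $h'>0$, $h(t+1)=h(t)+1$, and $h(t)=t/50$ for $|t|\le(1-\eta)/2$. It fixes all integers and half-integers. Put
\begin{equation}\label{eq:coord}
\xi_{ik}:=h(x_{ik}/\ell).
\end{equation}
By Assumption \ref{as:generic}, $g_i$ becomes $\xi_i^*=z_i^*+o_i$, where $z_i^*\in\Z^n$, $|o_i|\le1/100$, and $|o_{i1}-o_{j1}|\ge\eta/50$ for $i\ne j$. The \emph{destination block} $c_i^*:=c(z_i^*)$ satisfies $|9\ell c_i^*-g_i|\le9\ell/2$. Since $g\in\mathcal S$, destination blocks are free and at mutual distance at least $2$.

Let $\Lambda:=4(D+2)$. Fix a smooth positive periodic function $b$ with $b(t)=2\Lambda^{(50t+1)/\eta}$ for $|t|\le1/100$. The \emph{priority} of robot $i$ is $b_i:=b(o_{i1})\ge2$. Any two priorities differ by a factor of at least $\Lambda$. Define
\begin{equation}
U_i(p):=\big\lceil\|c(p)-c_i^*\|\big\rceil+\mathbf 1_{\{p\ne z_i^*\}}.
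\end{equation}
Fix a smooth $\chi:\R^n\to[0,1]$ that vanishes for $|y|\ge3/4$ and satisfies $\sum_{p\in\Z^n}\chi(y-p)=1$. Then $\chi(y)=1$ for $|y|\le1/4$. The \emph{energy} is
\begin{align}
E(\xi):={}&\sum_i b_i^2\sum_p U_i(p)\chi(\xi_i-p)\nonumber\\
&+\sum_{i<j}b(\xi_{i1})\,b(\xi_{j1})\,S(\xi_i,\xi_j),\label{eq:E}
\end{align}
where $S(y,y')$ is the sum of $\chi(y-p)\chi(y'-p')$ over all sites $p,p'$ with $c(p)=c(p')$. The second line of \eqref{eq:E} involves positions only, and no destinations.

A unit step changes $U_i$ by at most $2$, the functions $b$ and $b'$ are bounded, and $N\le1/\eta$. Hence all first partial derivatives of $E$ are bounded by a constant $H=H(n,D,\eta)$. Fix $\tau>0$ with
\begin{equation}
\tau\le1/100,\qquad\tau H\le1/18,
\end{equation}
so small that $b$ varies by a factor of at most $2$ on intervals of length $\tau$.

We say that $\xi$ is \emph{settled at} $z\in\Z^{nN}$ if $|\xi_i-o_i-z_i|\le\tau/2$ for all $i$. In that case $E(\xi)$ equals $\sum_ib_i^2U_i(z_i)$ plus one term in $[b_ib_j/4,\,4b_ib_j]$ for each pair of robots in a common block.

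A \emph{route} is a sequence $\pi=(p^0,\dots,p^T)$, $T\ge1$, of distinct sites related by unit steps, with $|p^t-p^0|\le9D+8$ for all $t$. Let $p(t)$, $t\in[0,T]$, be its piecewise linear interpolation. Let $\gamma_{i\pi}(t)\in\R^{nN}$ have $i$-th component $p(t)-p^0$ and all other components zero. Given the sites of some other robots, the route is \emph{legal} for robot $i$ if:
\begin{enumerate}
\item[(L1)] adding robot $i$ at any $p^t$ gives an admissible assignment;
\item[(L2)] there is no integer $t<T$ for which $p^t=z_i^*$ and robot $i$ is alone in its block.
\end{enumerate}

\begin{lemma}\label{lem:descent}
Let $\xi$ be settled at an admissible $z\ne z^*$. Then some robot $i$ has a route $\pi$ from $z_i$, legal given all the other $z_j$, such that
\begin{equation}
E(\xi)-E(\xi+\gamma_{i\pi}(T))\ge2.
\end{equation}
\end{lemma}
\begin{proof}
We distinguish three cases.

\emph{1) Some block $c^0$ is shared.} Let it hold $i$ and $j$, with $b_j\ge\Lambda b_i$. Take a shortest chain $c^0,\dots,c^q$ to an empty block, so that $q=\nu(c^0)\le D$. For any other shared block $c'$, (R3) gives
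\begin{equation}\label{eq:reserve}
|c^t-c'|>q-t+\nu(c'),\qquad0\le t\le q.
\end{equation}
Thus each intermediate block holds exactly one robot, and Lemma \ref{lem:pass} takes robot $i$ to $c^q$.

While the robot is in $c^t$ with $t<q$, the set of empty blocks is unchanged and $\nu(c^t)\le q-t$. So \eqref{eq:reserve} gives (R3). Filling $c^q$ leaves every $\nu(c')$ unchanged, by \eqref{eq:reserve} with $t=q$. The whole motion is therefore admissible. It removes one pair term and raises $U_i$ by at most $D+1$. The energy falls by at least
\[
b_ib_j/4-(D+1)b_i^2\ge b_i^2\ge4.
\]

\emph{2) No block is shared, and some robot is outside its destination block.} Let $i$ have the highest priority among such robots. Put $c^0:=c(z_i)$, and choose $y\in\Xe$ with $c^0\in C(y)$. Take the path from $y$ to $y'$ given by Assumption \ref{as:detour}, and cut it into $\lceil L/(9\ell)\rceil$ pieces of length at most $9\ell$.

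The sets $C(\cdot)$ at the two ends of a piece intersect. Each of them is a box of free blocks with two or three values per coordinate, so it can be crossed in at most $2n$ unit steps. Hence every block of $C(y')$ is joined to $c^0$ by a chain of length at most $D$ without repetitions.

If $y'=g_i$, end the chain at $c':=c_i^*$. Otherwise end it at some $c'\in C(y')$ that is not a destination block. Such a block exists because destination blocks are not adjacent. In this second situation,
\begin{align*}
9\ell\|c'-c_i^*\|&\le\|y'-g_i\|+\tfrac{27}{2}\sqrt n\,\ell\\
&\le9\ell\|c^0-c_i^*\|-\delta+27\sqrt n\,\ell\\
&\le9\ell\big(\|c^0-c_i^*\|-1\big).
\end{align*}
In both situations, moving to $c'$ lowers $U_i$ by at least one.

Move robot $i$ to $c'$ by Lemma \ref{lem:pass}. At most one block is shared at any time, and the chain joins it to the vacated block $c^0$. So the motion is admissible. If $c'$ holds another robot $j$, then $j$ is outside its own destination block, and thus $b_j\le b_i/\Lambda$. The energy falls by at least $b_i^2(1-4/\Lambda)\ge2$.

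\emph{3) Every robot is in its destination block.} A robot with $z_i\ne z_i^*$ moves to $z_i^*$ inside its block. This is admissible, and the energy falls by $b_i^2\ge4$.

In each case the path stays within $9D+8$ of $z_i$, and robot $i$ does not start alone at $z_i^*$. Erase the loops of the path. If the path reaches $z_i^*$ with the robot alone in its block, stop it there. All terms of $E$ involving $i$ then vanish, so the decrease is no smaller. The result is a legal route.
\end{proof}

\subsection{Feedback Control Design}
The first part of the feedback attracts each robot to its lattice. Put $\theta:=\eta/(8n)$, so that $nN\theta\le1/8$. Choose a smooth odd periodic function $\varphi$ with $\varphi(t)=-t$ near $0$, $\varphi<0$ on $(0,1/2)$, and $\varphi'>0$ on $[\tau/4,1/2]$. Choose a smooth even periodic $r>0$, constant near $0$, with $r\ge|\varphi'|/\theta$ on $[0,\tau/4]$ and $r\le\varphi'$ on $[\tau/2,1/2]$. Put $s:=\varphi/r$. By construction,
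\begin{equation}\label{eq:profile}
\frac{\varphi'(t)}{r(t)}\ge
\begin{cases}-\theta&\text{for all }t,\\ 1&\text{if }\mathbf d_\Z(t)\ge\tau/2.\end{cases}
\end{equation}
Let $P$ be the number of routes ending at a given site, which is finite. Choose $K>0$ with
\begin{equation}\label{eq:K}
\frac P\eta\,\frac{\max r}{\min r}\,e^{-K/2}\le\frac14.
\end{equation}
The set $\{t\in[0,1/2]:KH|s(t)|\ge\theta\}$ is a compact subset of $(0,1/2)$. We can therefore choose a smooth even periodic $\zeta$ with $\zeta(0)=0$, $0\le\zeta'\le H$ on $[0,1/2]$, and $\zeta'=H$ on that set. Writing $t_{ik}:=\xi_{ik}-o_{ik}$, define the density
\begin{equation}\label{eq:rho}
\rho(\xi):=e^{-KE(\xi)}\prod_{i,k}r(t_{ik})\,e^{-K\zeta(t_{ik})}.
\end{equation}
It is positive and smooth. It is integrable because each $U_i$ grows linearly.

The second part of the feedback transports this density along routes that lower the energy. Put $M:=45D+16$. Fix smooth functions with values in $[0,1]$ as follows.
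\begin{itemize}
\item $\beta(y)=1$ for $|y|\le\tau/2$, and $\beta(y)=0$ for $|y|\ge\tau$.
\item $\psi(t)=1$ for $t\ge2$, and $\psi(t)=0$ for $t\le1$.
\item $\omega(y)=1$ if $|y|\ge M+2$ or $\min_{p\in\Z^n}|y-p|\le1/16$, and $\omega(y)=0$ if $|y|\le M+1$ and $\min_{p\in\Z^n}|y-p|\ge1/8$.
\end{itemize}
For a robot $i$ and a route $\pi$, round each $\xi_j$ with $j\ne i$ and $|\xi_j-p^0|<M+1/2$ to a nearest site. Let $\sigma_{i\pi}(\xi)$ be $1$ if $\pi$ is legal given these sites, and $0$ otherwise. Define
\begin{align}
a_{i\pi}(\xi):={}&\sigma_{i\pi}(\xi)\,\beta(\xi_i-o_i-p^0)\prod_{j\ne i}\omega(\xi_j-p^0)\nonumber\\
&\times\psi\big(E(\xi)-E(\xi+\gamma_{i\pi}(T))\big),\label{eq:gate}\\
v_{i\pi}(\xi):={}&\frac1{\rho(\xi)}\int_0^{T-4\tau}\!\!(\rho a_{i\pi})\big(\xi-\gamma_{i\pi}(t)\big)\gamma_{i\pi}'(t)\,dt.\label{eq:v}
\end{align}
The field $v_{i\pi}$ moves only robot $i$. The integral stops short of $T$ so that the destination remains an equilibrium. The control law is
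\begin{equation}\label{eq:control}
f:=\big(s(t_{ik})\big)_{i,k}+\sum_{i,\pi}v_{i\pi},\qquad
u_{ik}:=\frac{\ell\,f_{ik}(\xi)}{h'(x_{ik}/\ell)}.
\end{equation}
In the coordinates \eqref{eq:coord}, the closed loop is $\dot\xi=f(\xi)$.

\begin{lemma}\label{lem:smooth}
The control law \eqref{eq:control} is a smooth bounded function of $x\in\R^{nN}$, and it has the form \eqref{eq:info}.
\end{lemma}
\begin{proof}
The factor $\sigma_{i\pi}$ can jump only where some $\xi_j$ with $|\xi_j-p^0|\le M+1/2$ has a half-integer coordinate. Near such a point $\omega(\xi_j-p^0)=0$. So $a_{i\pi}$ and $v_{i\pi}$ are smooth. Only routes with $|\xi_i-p^0|\le9D+9$ contribute at $\xi$, and their number is bounded. Since $\log\rho$ is globally Lipschitz, the ratios of densities in \eqref{eq:v} are bounded. Hence the law is smooth and bounded.

In these ratios, and in the energy difference in \eqref{eq:gate}, all factors and terms not involving $\xi_i$ cancel. This removes every dependence on $g_j$ for $j\ne i$. What remains is symmetric in the other robots, and is unaffected by those with $|\xi_j-p^0|\ge M+2$.

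Legality depends on the freeness of blocks $c$ with $|9c-p^0|\le M+4+9D$, and so on the points $y\in\Xe$ with $|y/\ell-p^0|\le54D+29$. The function $h$ is increasing and fixes the integers. Thus all data used lie within $(63D+38)\ell$ of $x_i$ in the maximum norm. Finally,
\[
(63D+38)\ell\le14nL+(252n+38)\ell\le R_s/\sqrt n.
\]
All auxiliary functions and constants were chosen from $(n,\ell,L,\eta)$ alone.
\end{proof}

\subsection{Safety and Stability Analysis}
Let $\Omega$ be the closed set of all $\xi\in\R^{nN}$ such that every $z\in\Z^{nN}$ with $|\xi-z|<3/4$ is admissible. Let $\mathcal Q$ be the same set in the coordinates $x$.

\begin{theorem}\label{th:safe}
Consider a team satisfying \eqref{eq:margin} and Assumptions \ref{as:detour} and \ref{as:generic}, under the control law \eqref{eq:control}. Solutions are unique and exist for all time. The set $\mathcal Q$ is positively invariant and contains $\mathcal S$. Every $x\in\mathcal Q$ is collision-free, with
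\begin{equation}
\mathbf d_{\complement\mathcal X}(x_i)>\epsilon-\delta/2,\qquad\|x_i-x_j\|\ge\ell\quad(i\ne j).
\end{equation}
\end{theorem}
\begin{proof}
Existence and uniqueness follow from Lemma \ref{lem:smooth}.

Let $x\in\mathcal S$ and $|\xi-z|<3/4$. Then $|x_i-\ell z_i|<\ell$, so $|x_i-9\ell c(z_i)|<5\ell$. The blocks $c(z_i)$ are therefore free. They are at mutual distance at least $2$ because $|x_i-x_j|\ge36\ell$. Hence $z$ is admissible, and $\mathcal S\subset\mathcal Q$.

For $x\in\mathcal Q$, choose $z$ with $|\xi-z|\le1/2$. Then $z$ is admissible and $|x_i-\ell z_i|\le\ell/2$. Rule (R2) gives $|x_i-x_j|\ge\ell$. Rule (R1) places $x_i$ within Euclidean distance $\frac{27}2\sqrt n\,\ell<\delta/2$ of $\Xe$. By \eqref{eq:margin}, there is no collision.

It remains to prove invariance. Let $(y_j)_{j\in J}$ be an inadmissible assignment of diameter at most $36D+8$, and put
\[
\Phi(\xi):=\max_{j\in J}|\xi_j-y_j|.
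\]
By Lemma \ref{lem:local}, $\Omega$ is the intersection of the sets $\{\Phi\ge3/4\}$ over all such assignments.

We claim that $v_{i\pi}(\xi)=0$ whenever $i\in J$ and $\Phi(\xi)<7/8$. Otherwise $a_{i\pi}(\xi-\gamma_{i\pi}(t))\ne0$ for some $t$. The factor $\beta$ gives $|\xi_i-p(t)|\le1/50$, so $|y_i-p(t)|<1$. Hence $y_i$ is a site of the route.

For $j\in J\setminus\{i\}$, it follows that $|y_j-p^0|\le M$ and $|\xi_j-p^0|<M+1$. The factor $\omega$ then places $\xi_j$ within $1/8$ of a site, which must be $y_j$. So $y_j$ is one of the sites used in $\sigma_{i\pi}$. By (L1) and Lemma \ref{lem:local}, the assignment $(y_j)_{j\in J}$ is admissible. This contradiction proves the claim.

Consequently, where $2/3<\Phi<7/8$, every coordinate attaining the maximum obeys $\dot\xi_{jk}=s(\xi_{jk}-o_{jk})$. The periodic function $s$ is positive on $(1/2,1)$ and negative on $(-1,-1/2)$, and $|o_{jk}|\le1/100$. So $|\xi_{jk}-y_{jk}|$ is increasing. Thus $\Phi$ cannot decrease in this range, and $\{\Phi\ge3/4\}$ is positively invariant.
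\end{proof}

For convergence, we show that the flow expands the measure $\rho\,d\xi$ on $\Omega$ outside the box
\[
G:=\{\xi:|\xi-\xi^*|\le\tau/2\}\subset\Omega.
\]

\begin{lemma}\label{lem:div}
On $\Omega\setminus G$, one has $\dv(\rho f)\ge\rho/2$.
\end{lemma}
\begin{proof}
Since $-s\zeta'=|s||\zeta'|$, the choice of $\zeta$ gives
\begin{align*}
\frac1\rho\frac{\partial(\rho\,s(t_{ik}))}{\partial\xi_{ik}}
&=\frac{\varphi'}r-Ks\Big(\frac{\partial E}{\partial\xi_{ik}}+\zeta'\Big)\\
&\ge\frac{\varphi'}r-K|s|(H-|\zeta'|)\ge\frac{\varphi'}r-\theta.
\end{align*}
By \eqref{eq:profile}, the first part of $f$ contributes at least $-1/4$ to $\dv(\rho f)/\rho$. It contributes at least $3/4$ if $\xi$ is not settled at any $z$.

For the second part, differentiate under the integral in \eqref{eq:v}. The integrand becomes $-\frac d{dt}(\rho a_{i\pi})(\xi-\gamma_{i\pi}(t))$. Hence
\begin{equation}\label{eq:flux}
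\frac{\dv(\rho v_{i\pi})(\xi)}{\rho(\xi)}=a_{i\pi}(\xi)-a_{i\pi}(\xi')\frac{\rho(\xi')}{\rho(\xi)},
\end{equation}
where $\xi':=\xi-\gamma_{i\pi}(T-4\tau)$.

Suppose that $a_{i\pi}(\xi')\ne0$. The point $\xi'+\gamma_{i\pi}(T)$ differs from $\xi$ by $4\tau$ in a single coordinate $(i,k)$. The factor $\psi$ therefore gives $E(\xi')-E(\xi)\ge1-4\tau H$. The factor $\beta$ gives $\mathbf d_\Z(t_{ik})\le5\tau$, so $\zeta(t_{ik})\le5\tau H$. All other coordinates of $\xi$ and $\xi'$ agree modulo one, and $\zeta\ge0$. Thus
\[
\frac{\rho(\xi')}{\rho(\xi)}\le\frac{\max r}{\min r}\,e^{-K(1-9\tau H)}\le\frac{\max r}{\min r}\,e^{-K/2}.
\]
Moreover, $p^T$ is the unique site nearest to $\xi_i$, so there are at most $NP\le P/\eta$ such pairs $(i,\pi)$. By \eqref{eq:K}, the negative terms in \eqref{eq:flux} sum to at least $-1/4$. This proves the lemma when $\xi$ is not settled.

If $\xi\in\Omega\setminus G$ is settled at $z$, then $z$ is admissible and $z\ne z^*$. Take $i$ and $\pi$ from Lemma \ref{lem:descent}. Given only the sites used in $\sigma_{i\pi}$, (L1) still holds by Lemma \ref{lem:local}. So does (L2), because these sites include those of all other robots in the blocks visited. The factors $\beta$, $\omega$ and $\psi$ equal one, so $a_{i\pi}(\xi)=1$. The total is again at least $1-1/4-1/4$.
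\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider any number $N\ge1$ of robots in a closed free space $\mathcal X\subset\R^n$, $n\ge2$. Let \eqref{eq:margin} and Assumptions \ref{as:detour} and \ref{as:generic} hold, and apply the smooth local control law \eqref{eq:control}. Then:
\begin{enumerate}
\item near $g$, the law is $u_i=-k_0(x_i-g_i)$ with $k_0=1/r(0)$, so $g$ is locally exponentially stable;
\item $x(t)\to g$ for Lebesgue-almost every $x(0)$ in the collision-free invariant set $\mathcal Q\supset\mathcal S$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that every $v_{i\pi}$ vanishes on $G$. Suppose that $\xi\in G$ and $a_{i\pi}(\xi-\gamma_{i\pi}(t))\ne0$ for some $t\le T-4\tau$. Then $|p(t)-z_i^*|\le3\tau/2$. So $z_i^*=p^m$ for an integer $m$ with $|m-t|\le3\tau/2$, and in particular $m<T$. The other robots round to their own destination blocks. This contradicts (L2).

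On $G$, the dynamics are therefore $\dot\xi_{ik}=s(\xi_{ik}-\xi_{ik}^*)$. Hence $G$ is positively invariant, and all solutions in $G$ converge to $\xi^*$. Since $s(t)=-k_0t$ near $0$ and $h$ is affine near each $g_{ik}/\ell$, item 1) follows.

Let $\phi_t$ be the flow of $f$, and let $Z$ be the Borel set of points of $\Omega$ whose solutions never enter $G$. Liouville's formula gives
\[
\frac d{dt}\big[\rho(\phi_t)\det\nabla\phi_t\big]=\dv(\rho f)(\phi_t)\,\det\nabla\phi_t.
\]
By Theorem \ref{th:safe}, solutions from $Z$ stay in $\Omega\setminus G$. Lemma \ref{lem:div} then yields, for all $t\ge0$,
\[
e^{t/2}\int_Z\rho\le\int_{\phi_t(Z)}\rho\le\int_{\R^{nN}}\rho<\infty.
\]
Since $\rho>0$, the set $Z$ has measure zero. The change of coordinates \eqref{eq:coord} is a diffeomorphism, so item 2) follows.
\end{proof}

\section{Curved and Convex Worlds}\label{sec:worlds}
If any two points of $\Xe$ are joined in $\Xe$ by a path of length at most $L$, then every destination is $(L,\delta)$-accessible, whatever the shapes of the obstacles. We now give two settings in which $L$ need not grow with the workspace.

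Write $d:=\mathbf d_{\complement\mathcal X}$, and suppose for the moment that $d$ is $\mathcal C^2$ near $\partial\Xe$. For a destination $w$, the undesired equilibria of \cite{SB24} are the points $\bar x\in\partial\Xe$ with $\bar x-w=\lambda\nabla d(\bar x)$ and $\lambda>0$. We consider the condition that, at each such point,
\begin{equation}\label{eq:curv}
\lambda\,v^\top\nabla^2d(\bar x)\,v>1\quad\text{for some unit }v\perp\nabla d(\bar x).
\end{equation}
This is the one-direction condition of \cite{SB25} for the potential $\|x-w\|^2/2$.

Condition \eqref{eq:curv} follows from \cite[Assumption 3]{SB24}. Indeed, the projection $\mathbf P(x)=x-d(x)\nabla d(x)$ has Jacobian $\mathbf I_n-\nabla d\nabla d^\top-\epsilon\nabla^2d$ at $\bar x$. Since $w\in\Xe$ lies beyond $\mathbf P(\bar x)$ on the ray from $\bar x$, we have $\lambda=\epsilon+\|w-\mathbf P(\bar x)\|$. That assumption then says that the Jacobian is strictly less than $(1-\epsilon/\lambda)\mathbf I_n$, which gives \eqref{eq:curv} for every unit tangent $v$.

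\begin{theorem}\label{th:worlds}
Consider the practical free space $\Xe$.
\begin{enumerate}
\item Let $\partial\Xe$ be compact, with $d$ of class $\mathcal C^2$ near it. Let $\mathcal G$ be a compact subset of the interior of $\Xe$ such that \eqref{eq:curv} holds for every $w\in\mathcal G$. Then, for each $L>0$, there is $\delta_0>0$ such that all points of $\mathcal G$ are $(L,\delta)$-accessible whenever $\delta\le\delta_0$.
\item Let $\Xe$ be a closed convex set minus open convex sets of diameter at most $\Delta$, whose closures lie in that set and are more than $\delta$ apart. Then every point of $\Xe$ is $(\delta+2\Delta,\delta)$-accessible.
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1), note that $\Xe$ is a $\mathcal C^2$ manifold with boundary. Suppose that $\bar x\ne w$ is a local minimum of $\|\cdot-w\|^2/2$ on $\Xe$. The first-order conditions give $\bar x\in\partial\Xe$ and $\bar x-w=\lambda\nabla d(\bar x)$ with $\lambda>0$. The second-order condition gives $1-\lambda v^\top\nabla^2d(\bar x)v\ge0$ for all unit tangent $v$, contrary to \eqref{eq:curv}. So $w$ is the only local minimum.

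Each $y\in\Xe$ has a relative neighborhood any two points of which are joined in $\Xe$ by a path of length at most $L$. If $y\ne w$, this neighborhood contains a point strictly closer to $w$, and the gain stays bounded below for pairs near $(y,w)$. If $y=w$, the two points of any nearby pair are joined to each other. The pairs with $w\in\mathcal G$ and $y$ within $L$ of $\partial\Xe$ form a compact set, so a single $\delta_0\in(0,L]$ serves for all of them. From any other $y$, a straight segment toward $w$ suffices.

For item 2), follow the segment from $y$ toward $w$ for a length $\min(\delta,\|y-w\|)$. It meets at most one removed set. If it ends inside that set, extend it to the exit point, which occurs no later than $w$. Replace the chord by the shorter boundary arc of a planar section that contains it. A planar convex set of diameter at most $\Delta$ has perimeter at most $\pi\Delta$, so this arc has length at most $2\Delta$.
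\end{proof}

Item 1) covers the workspaces of \cite[Theorem 3]{SB24} that have compact boundary. Taking $\ell=3R$, Theorems \ref{th:safe} and \ref{th:main} apply there to any number of robots with well-separated destinations in $\mathcal G$ that satisfy Assumption \ref{as:generic}, provided that
\begin{equation}
R\le\min\Big\{\frac{\delta_0}{108\sqrt n},\ \frac{\epsilon}{1+54\sqrt n}\Big\}.
\end{equation}
This bound does not involve $N$. For $N=1$, the length $\ell$ can be arbitrarily small. Every $R<\epsilon$ is then allowed, and the loss $\delta/2$ in the safety margin is arbitrarily small.

When $L$ and $\ell$ are so small that $R_s<\epsilon$, a line-of-sight scan of the obstacles with range $2\epsilon$ determines $\Xe\cap\mathcal B_i$. To see this, let $y\in\mathcal B_i\setminus\Xe$. The open ball of radius $\epsilon$ about $y$ contains $x_i$ and an obstacle point. By convexity, it also contains the first obstacle boundary point between them, which the scan detects.

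\section{Conclusion}\label{sec:conclusion}
We extended the safety and almost global stability guarantees of \cite{SB24} from one robot to teams of any size, using a smooth local feedback without memory or communication. The result needs bounded detours, well-separated initial positions and destinations, and destinations in general position. Its separation, clearance and sensing range are independent of the size of the team.

The construction shows that such a feedback exists, but it is not a practical implementation and we have not simulated it. It remains open whether the same guarantees can be obtained with moderate gains, with measurement noise, or without a common frame.

\begin{thebibliography}{99}
\bibitem{berkane} S. Berkane, ``Navigation in unknown environments using safety velocity cones,'' in \emph{Proc. American Control Conf.}, 2021. arXiv:2007.06649.
\bibitem{KR} D. E. Koditschek and E. Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol. 11, 1990.
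\bibitem{SB24} L. Smaili and S. Berkane, ``Real-time sensor-based feedback control for obstacle avoidance in unknown environments,'' arXiv:2403.08614, 2024.
\bibitem{AK} O. Arslan and D. E. Koditschek, ``Sensor-based reactive navigation in unknown convex sphere worlds,'' \emph{Int. J. Robot. Res.}, vol. 38, 2019.
\bibitem{SB25} L. Smaili and S. Berkane, ``A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees,'' arXiv:2511.09799, 2025.
\bibitem{SPTn} M. Sawant, I. Polushin, and A. Tayebi, ``N-dimensional convex obstacle avoidance using hybrid feedback control,'' arXiv:2403.11279, 2024.
\bibitem{SPT2} M. Sawant, I. Polushin, and A. Tayebi, ``Hybrid feedback control design for non-convex obstacle avoidance,'' arXiv:2304.10598, 2023.
\bibitem{noise} K. Elamvazhuthi, ``Noise-induced navigation in non-convex domains and compact manifolds,'' arXiv:2610.10949, 2026.
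\bibitem{GLS} J. Grover, C. Liu, and K. Sycara, ``The before, during, and after of multi-robot deadlock,'' arXiv:2206.01781, 2022.
\bibitem{KBK} C. S. Karag\"oz, H. I. Bozma, and D. E. Koditschek, ``Coordinated navigation of multiple independent disk-shaped robots,'' \emph{IEEE Trans. Robot.}, vol. 30, 2014.
\bibitem{AGK} O. Arslan, D. P. Guralnik, and D. E. Koditschek, ``Coordinated robot navigation via hierarchical clustering,'' arXiv:1507.01637, 2015.
\bibitem{DLKZ} D. V. Dimarogonas, S. G. Loizou, K. J. Kyriakopoulos, and M. M. Zavlanos, ``A feedback stabilization and collision avoidance scheme for multiple independent non-point agents,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{VD} C. K. Verginis and D. V. Dimarogonas, ``Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics,'' arXiv:2005.12599, 2020.
\bibitem{DK} D. V. Dimarogonas and K. J. Kyriakopoulos, ``An application of Rantzer's dual Lyapunov theorem to decentralized navigation,'' in \emph{Proc. Mediterranean Conf. Control Autom.}, 2007.
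\bibitem{NMV} S. S. K. S. Narayanan, J. Moyalan, and U. Vaidya, ``Safe navigation in dynamic environments using density functions,'' arXiv:2411.12206, 2024.
\bibitem{SSL} H. Sinhmar, V. Srivastava, and N. E. Leonard, ``Neuromorphic decision dynamics for deadlock-free safe navigation in congested environments,'' arXiv:2610.33271, 2026.
\bibitem{rantzer} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol. 42, 2001.
\bibitem{ELP} M. Erdmann and T. Lozano-P\'erez, ``On multiple moving objects,'' \emph{Algorithmica}, vol. 2, 1987.
\bibitem{demaine} E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch,'' arXiv:1801.01689, 2018.
\bibitem{AG} A. Abrams and R. Ghrist, ``Finding topology in a factory: Configuration spaces,'' \emph{Amer. Math. Monthly}, vol. 109, 2002.
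\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, 1996.
\bibitem{smirnov} S. K. Smirnov, ``Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents,'' \emph{St. Petersburg Math. J.}, vol. 5, 1994.
\bibitem{chat} Y. Dieudonn\'e, S. Dolev, F. Petit, and M. Segal, ``Deaf, dumb, and chatting asynchronous robots,'' in \emph{Proc. OPODIS}, 2009.
\end{thebibliography}
\end{document}
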